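# A $2^{\Omega(n^{1/3})}$ LOWER BOUND FOR EVERY DETERMINISTIC PIVOTING RULE ON ACYCLIC UNIQUE SINK ORIENTATIONS AND NONLINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal pivoting treats a variational inequality on the nonnegative orthant by guessing the free variables, solving the resulting equations, and exchanging some indices whose signs are wrong. We prove that, for large $n$, every deterministic rule that chooses these indices from the signs seen so far needs at least $2^{\lfloor n^{1/3}/14\rfloor}$ steps on some acyclic unique sink orientation of the $n$-cube. The rule may exchange any nonempty set of violated indices and may use unlimited memory and computation. The orientation is induced by a smooth strongly monotone mapping, with no polynomial bound on its condition number. It is also induced by a smooth uniform P-function with polynomially bounded constants. In the second case the bound holds even for rules that read values and derivatives at the visited basic points, whereas Newton continuation needs $O(n^{12})$ steps. The mappings are nonlinear and depend on the rule.

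## § 1. Introduction

Let $C=\mathbb R^n_+$ and let $f:\mathbb R^n\to\mathbb R^n$ be continuous. The variational inequality $VI(C,f)$ is the complementarity problem

$$x\ge0,\qquad f(x)\ge0,\qquad \langle x,f(x)\rangle=0. \tag{1}$$

Write $\|\cdot\|$ for the maximum norm and its induced matrix norm. We call $f$ a *uniform P-function* with modulus $\gamma>0$ if

$$\max_i\,(x_i-x_i')(f_i(x)-f_i(x'))\ge\gamma\|x-x'\|^2,\qquad\forall x,x'. \tag{2}$$

Strongly monotone mappings have this property. Under (2), the variational inequality on any box has a unique solution [2]. In particular, each vertex $u\in\{0,1\}^n$ determines a *basic point* $x^u$ by

$$x_i^u=0\ \text{ if }u_i=0,\qquad f_i(x^u)=0\ \text{ if }u_i=1. \tag{3}$$

Its set of *violated* indices is $X(u)=\{i:x_i^u+f_i(x^u)<0\}$. It solves (1) exactly when $X(u)=\emptyset$. Let $u\oplus Y$ denote $u$ with the coordinates in $Y$ flipped.

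*Algorithm 1.* Choose $u^0$. Given $u^t$, obtain $X(u^t)$ and stop if it is empty. Otherwise choose a nonempty $Y^t\subseteq X(u^t)$ and put $u^{t+1}=u^t\oplus Y^t$.

A *deterministic rule* specifies $u^0$ and gives $Y^t$ as an arbitrary function of $u^0,X(u^0),\dots,u^t,X(u^t)$. For affine $f$, the choice $Y^t=X(u^t)$ is Newton's method for $\min(x,f(x))=0$, also known as the primal-dual active set method [3]. It can cycle. Murty's least-index rule [4] is a classical way to restore global convergence. A different way to globalize a linear approximation method is continuation, which You and Zhu [1] developed for variational inequalities and justified for strongly monotone mappings.

Direct the cube edge $\{u,u\oplus\{i\}\}$ away from $u$ when $i\in X(u)$. This model is due to Stickney and Watson [5]. A *unique sink orientation* (USO) is an orientation in which every face has exactly one sink. By Szabó and Welzl [6], $X$ defines a USO if and only if

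$$\text{for all }u\ne v,\text{ some }i\text{ with }u_i\ne v_i\text{ lies in exactly one of }X(u),X(v). \tag{4}$$

Acyclic USOs are also the standard abstraction of linear programming on a combinatorial cube. There Algorithm 1 with $|Y^t|=1$ is the simplex method. For a randomized rule, Gärtner [7] proved the following.

**Theorem 1.** *On every acyclic USO of the $n$-cube, the Random-Facet rule reaches the sink in at most $e^{2\sqrt n}$ expected steps.*

Exponential lower bounds on acyclic USOs are known for individual deterministic rules, including the full exchange [8] and several history-based rules [9]. A bound $\exp(\Omega(n^{1/3}))$ is known for Random Edge [10]. Each construction is fitted to its rule.

For deterministic algorithms that may evaluate $X$ at arbitrary vertices, a larger class than ours, Schurr and Szabó [11] proved an almost quadratic bound. Almost cubic [12] and superpolynomial [13] bounds for finding the sink have appeared recently. Gärtner [14] proved an exponential deterministic bound for abstract optimization problems, whose oracle need not come from a USO. To our knowledge, no bound of the form $2^{n^c}$ was known for all deterministic pivoting rules on USOs, even with cycles allowed.

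We consider two questions.

1) Can some deterministic rule, however elaborate, finish in $2^{n^{o(1)}}$ steps on all acyclic USOs?

2) If not, does the obstruction occur for actual variational inequalities, and does it affect continuation too?

In § 2 we answer the first question negatively, with the bound $2^{\Omega(n^{1/3})}$. In § 3 we realize the hard orientations by strongly monotone mappings, and also by uniform P-functions on which continuation takes polynomially many steps. The results do not cover affine mappings, randomized rules, or rules that inspect vertices they have not visited.

## § 2. Lower Bound for All Deterministic Rules

Fix a vertex $y$. A *list system with centre $y$* assigns to each vertex $w$ a possibly empty ordered list $L(w)=(l_1,\dots,l_p)$ of distinct indices. Let $T_j(w)$ be the face through $w$ spanned by the directions $l_j,\dots,l_p$, with $T_{p+1}(w)=\{w\}$. We require:

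(L) For $1\le j\le p$, the list of every vertex of $T_j(w)$ begins with $l_1,\dots,l_j$.

The *target* of $w$ is $z(w)=y\oplus\{l_1,\dots,l_p\}$. The orientation of the system is $X(w)=\{i:w_i\ne z_i(w)\}$.

**Theorem 2.** *Assume that*

1) *$K=\lfloor n^{1/3}/14\rfloor$ satisfies $2^K>(K+1)(n+1)$, as it does for all large $n$;*

2) *a deterministic rule in dimension $n$ is given.*

*Then there is a list system whose orientation is an acyclic USO on which Algorithm 1 takes at least $2^K$ steps.*

We first play against the rule without constructing an orientation. After the play we choose a centre $y$ and extend all the answers at once. If the rule is defined only on histories that come from USOs, extend it arbitrarily to the others.

A *record* is a pair $s=(u^s,X^s)$ consisting of a vertex and a set of indices. Its target is $z^s=u^s\oplus X^s$. To *offer* $X$ is to report it as the violated set at the current vertex. This creates a record, after which the rule flips a nonempty subset of $X$. Put

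$$N=2^K(n+1),\quad r=2K,\quad \delta=\frac n{4K},\quad h=128K^2,\quad g=2h+r.$$

Since $n\ge2744K^3$ and $g\le258K^2$, assumption 1) gives

$$K(5g+2\delta)<n,\qquad (K+1)N2^{-r}<1. \tag{5}$$

We shall use the following fact.

(H) Given at most $N$ subsets of $\{1,\dots,n\}$, each of size at least $\delta$, their union contains a set of size at most $h$ that meets each of them in at least $r$ indices.

To prove it, select each index of the union independently with probability $8r/\delta\le1$. The expected size is at most $h/2$, so the size exceeds $h$ with probability at most $1/2$. By Chernoff's inequality, a given subset receives fewer than $r$ indices with probability at most $e^{-r}$. Finally $Ne^{-r}<1/2$ by (5).

The adversary is a recursive procedure. It offers only subsets of a set $V$, and returns a subset $G\subseteq V$ called its *guard*.

*Algorithm 2.* $\operatorname{Play}(k,V)$, where $0\le k\le K$ and $|V|>k(5g+2\delta)$.

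If $k=0$, offer $V$ once and return one of the flipped indices as the guard. If $k\ge1$, put $d=(k-1)(4g+2\delta)+g$ and proceed as follows.

a) Run $\operatorname{Play}(k-1,V)$, obtaining a sequence $S_1$ of records and a guard $G_1$. Then run $\operatorname{Play}(k-1,V\setminus G_1)$, obtaining $S_2$ and $G_2$.

b) Let $u$ be the current vertex. For each record $s$ of $S_1S_2$ put $A_s=\{i\in X^s:u_i\ne u_i^s\}$. Apply (H) to the sets $A_s$ of size at least $\delta$, obtaining $U$.

c) Offer $V\setminus(G_1\cup G_2\cup U)$. After each step delete the flipped indices and offer the remainder. Stop when the set $F$ of indices flipped in c) has size at least $d+2\delta$.

d) For each $s$ with $|A_s|<\delta$ put $B_s=(F\cap X^s)\setminus A_s$. Apply (H) to these sets, obtaining $Q\subseteq F$.

e) Continue offering the remainder until at least $r$ indices have been flipped in the last step of c) and the steps of e) together. This may require no step. Let $P$ consist of $r$ of these indices, including one flipped in the final step. Return $G=U\cup Q\cup P$.

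Four lemmas are needed for the proof of Theorem 2.

**Lemma 1.** *Algorithm 2 is well defined and $|G|\le g$. It creates between $2^k$ and $2^k(n+1)-n$ records. Every offered set $X$ is nonempty and satisfies $|V\setminus X|\le k(4g+2\delta)$.*

*Proof.* The case $k=0$ is clear. Let $k\ge1$. By induction both calls in a) are legitimate and together create at most $N$ records. These records satisfy $|V\setminus X^s|\le d$.

Before any offer in c) or e), fewer than $d+2\delta+r$ indices have been flipped in these two stages. Hence

$$|V\setminus X|\le2g+h+d+2\delta+r\le k(4g+2\delta)<|V|.$$

The offers are therefore nonempty, and both stages terminate. In d) we have $|B_s|\ge|F|-d-\delta\ge\delta$, so (H) applies. Stages c) and e) flip no index twice, and so create at most $n$ records. The bounds on the number of records follow, and $|G|\le2h+r=g$. Q.E.D.

An index $i$ *separates* a record $s$ from a later record $t$ if

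$$i\in X^s,\qquad i\notin X^t,\qquad u_i^s\ne u_i^t.$$

In that case $z_i^s=z_i^t=u_i^t$. If this common value is $y_i$, we say that $i$ *$y$-separates* them.

A sequence of records is *$y$-admissible* if it has at most one member, or if it is a concatenation $S'S''$ of nonempty $y$-admissible sequences satisfying one of these conditions:

(A) one index separates every record of $S'$ from every record of $S''$;

(B) each record of $S'$ is $y$-separated from each record of $S''$, by an index that may depend on the pair.

By induction, subsequences of $y$-admissible sequences are $y$-admissible.

**Lemma 2.** *The sequence created by $\operatorname{Play}(K,\{1,\dots,n\})$ is $y$-admissible for some $y$.*

*Proof.* The call is legitimate by (5). Complete it, and then choose $y$ uniformly at random. For each call with $k\ge1$ impose the following requirements.

(i) For each $s$ in $S_1S_2$, some index $i$ satisfies $y_i=z_i^s$, where $i\in U\cap A_s$ if $|A_s|\ge\delta$, and $i\in Q\cap B_s$ otherwise.

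(ii) Some index $i^*\in P$ has the value $y_{i^*}$ at the end of the call.

Each record lies in at most $K$ calls with $k\ge1$, and there are fewer than $2^K$ such calls. Thus there are at most $(K+1)N$ requirements. Each fails with probability at most $2^{-r}$. By (5), some $y$ satisfies all of them. Fix it.

Say that a sequence $Z$ *respects* the guard of a call if no record of $Z$ offers a guard index, and the guard coordinates throughout $Z$ have the values they had at the end of the call. We prove by induction on $k$:

(∗) If a call creates $S$, and $Z$ is $y$-admissible and respects its guard, then $SZ$ is $y$-admissible.

For $k=0$ and nonempty $Z$, the guard index gives (A). For empty $Z$ there is nothing to prove.

For $k\ge1$ write $S=S_1S_2E$, where $E$ consists of the records of c) and e). Split $E=E'E''$ so that $E'$ ends with the record at which $i^*$ was flipped. By the choice of $P$, all records of c) lie in $E'$.

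An index flipped at a record of $E$ separates that record from all later records of $E$. Repeated use of (A) shows that $E'$ and $E''$ are $y$-admissible. Now $E'$ respects $G_2$, and $S_2E'$ respects $G_1$. Two applications of the induction hypothesis show that $S_1S_2E'$ is $y$-admissible.

An index of $P$ flipped in the final step separates every record of $E''$ from every record of $Z$. So $E''Z$ is $y$-admissible. If it is empty we are done. Otherwise it remains to check (B) between $S_1S_2E'$ and $E''Z$.

The index $i^*$ is offered throughout $E'$. Throughout $E''Z$ it is not offered and has the new value $y_{i^*}$. Hence it $y$-separates the records of $E'$ from those of $E''Z$.

For $s$ in $S_1S_2$, take the index $i\in X^s$ from (i). If $i\in U\cap A_s$, it has the value $z_i^s$ when c) begins and is never offered in $E$. If $i\in Q\cap B_s$, it has the value $u_i^s$ when c) begins and is flipped during c). In both cases, throughout $E''Z$ it is not offered and has the value $z_i^s=y_i$. This proves (B), and hence (∗).

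Apply (∗) to the outermost call with $Z$ empty. Q.E.D.

**Lemma 3.** *For distinct vertices $u,v$ of a list system, at least one of the following holds:*

1) *they differ at an index that belongs to neither list;*

2) *their lists share an initial segment $l_1,\dots,l_j$, and they differ at $l_j$.*

*Consequently the orientation of a list system is a USO.*

*Proof.* Suppose 1) fails. Take the largest $j\ge1$ such that the lists share their first $j-1$ entries and $u,v$ agree at those indices. Every index at which $u,v$ differ occurs in position $j$ or later in one of the lists. Therefore $T_j(u)$ and $T_j(v)$ have a common vertex $w$.

Since $u\ne v$, one list, say $L(u)$, has a $j$-th entry. By (L), it is also the $j$-th entry of $L(w)$. If $L(v)$ had length $j-1$, we would have $w=v$, a contradiction. So (L) shows that $L(v)$ has the same $j$-th entry. The maximality of $j$ gives 2).

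In both cases $u,v$ differ at an index where their targets agree. This is (4). Q.E.D.

The last lemma performs the extension. Its two operations are related to the product and reorientation constructions of [11]. Here they are confined to order-convex sets, which keeps the orientation acyclic.

By reflecting coordinates we may assume $y=0$. Order the cube coordinatewise. A set $W$ is *order-convex* if $a\le b\le c$ and $a,c\in W$ imply $b\in W$. For a record $s$, let $\Phi_s$ be the face through $u^s$ spanned by the directions $i$ with $z_i^s=1$.

**Lemma 4.** *Let $S$ be a $0$-admissible sequence in a cube of any dimension, and let $W$ be an order-convex set containing all its faces $\Phi_s$. Then there is a list system with centre $0$ such that*

1) *$z(u^s)=z^s$ for every record $s$;*

2) *$T_1(w)\subseteq W$ whenever $L(w)$ is nonempty;*

3) *the orientation is acyclic.*

*Proof.* Use induction on the dimension plus the number of records. If $S$ is empty, or is a single record with target $0$, take all lists empty.

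Call a directed edge *upward* if it changes a $0$ to a $1$. In a list system with centre $0$, an upward edge leaving $w$ has its direction in $L(w)$. Both its ends therefore lie in $T_1(w)$.

*Case 1: some index $i$ has $z_i^s=1$ for all $s$.* Write vertices as $(a,b)$, where $b$ is the $i$-th coordinate. The set

$$W^*=\{a:(a,0)\in W,\ (a,1)\in W\}$$

is order-convex and contains the projection of every $\Phi_s$.

For $b=0,1$, take the records with $u_i^s=b$ and delete coordinate $i$. They remain $0$-admissible, because $i$ separates no two of them. Induction with $W^*$ gives list systems $L^0,L^1$. Define

$$L(a,b)=(i,L^b(a))\quad\text{for }a\in W^*.$$

For $a\notin W^*$, where $L^b(a)$ is empty, let $L(a,b)$ be empty too.

For $a\in W^*$ we have $T_1(a,b)\subseteq W^*\times\{0,1\}$. This gives 2), and (L) for $j=1$. Condition (L) for $j\ge2$ and property 1) follow from those of $L^b$.

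A directed cycle must contain an upward edge. All upward edges have both ends in the order-convex set $W^*\times\{0,1\}$. Between successive upward edges the cycle descends, so it stays in that set. There every edge in direction $i$ is upward, and so the cycle uses none. It lies in one facet, contradicting 3) for $L^0$ or $L^1$.

*Case 2: there is no such index.* Then $S$ has at least two records, and $S=S'S''$ as in the definition of admissibility. If (A) holds, the common target value at its index must be $0$. Thus (B) holds in any event.

Let $D$ be the set of vertices lying below some vertex of a face $\Phi_t$, $t\in S''$. For $s\in S'$ and $t\in S''$, a $0$-separating coordinate equals $1$ throughout $\Phi_s$ and $0$ throughout $\Phi_t$. Hence $\Phi_s\cap D=\emptyset$.

The sets $W'=W\setminus D$ and $W''=W\cap D$ are order-convex. Induction for $(S',W')$ and $(S'',W'')$ gives systems $L'$ and $L''$. Use $L'$ on $W'$, use $L''$ on $W''$, and use empty lists elsewhere. By property 2) of the two systems, the result satisfies (L), 1) and 2).

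No directed edge leaves $D$: downward edges cannot, and an upward edge starting in $D$ has both ends in $W''$. A directed cycle therefore lies in $D$ or in its complement. On these sets the lists are those of $L''$ and $L'$ respectively, so no cycle exists. Q.E.D.

*Proof of Theorem 2.* By Lemmas 1 and 2, the adversary creates a $y$-admissible sequence of at least $2^K$ records, all with nonempty offered sets. Apply Lemma 4 with $W$ the whole cube, and undo the reflection. By Lemma 3 we obtain an acyclic USO with $X(u^s)=X^s$ for every record. Since the rule is deterministic, on this USO it repeats its play against the adversary. Q.E.D.

## § 3. Realization by Variational Inequalities

For a list system put $\zeta_i^u=2z_i(u)-1\in\{-1,1\}$. We say that $f$ *induces* the orientation if the violated sets of its basic points are the sets $X(u)$. This is the case whenever

$$x_i^u=u_i\,a_i^u\zeta_i^u,\qquad f_i(x^u)=-(1-u_i)\,a_i^u\zeta_i^u \tag{6}$$

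for some positive numbers $a_i^u$.

**Theorem 3.** *The orientation of every list system is induced by a strongly monotone, Lipschitz continuous $C^\infty$ mapping. Hence, under the assumptions of Theorem 2, the rule takes at least $2^K$ steps on $VI(C,f)$ for some such mapping $f$.*

*Proof.* Put $\omega_0=1$ and $\omega_{j+1}=\omega_j^2/(2n)$. Let $a_i^u=\omega_j$ if $i$ is the $j$-th entry of $L(u)$, and let $a_i^u=1$ if $i$ is not in $L(u)$. Let $x^u$ and $q^u$ be the two right-hand sides in (6). Since $\langle x^u,q^u\rangle=0$,

$$\langle x^u-x^v,q^u-q^v\rangle=\sum_{i:\,u_i\ne v_i}a_i^ua_i^v\zeta_i^u\zeta_i^v. \tag{7}$$

A term is negative only if its index belongs to exactly one of the two lists.

In case 1) of Lemma 3, one term equals $1$, and each negative term has size at most $\omega_1$. In case 2), one term equals $\omega_j^2$. Each negative term then has its index in a position after $j$, and so has size at most $\omega_{j+1}$. Thus (7) is positive for all $u\ne v$. In particular the points $x^u$ are distinct.

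There are finitely many pairs. So for small $\tau>0$ the assignment $x^u\mapsto x^u-\tau q^u$ has a Euclidean Lipschitz constant $\theta<1$. Kirszbraun's theorem [15] extends it to a mapping $\Psi:\mathbb R^n\to\mathbb R^n$ with the same constant. Then $f(x)=(x-\Psi(x))/\tau$ is strongly monotone and Lipschitz continuous, and satisfies (6).

Finally, convolve $\Psi$ with a smooth probability kernel of small support. This preserves $\theta$ and changes $f$ by a uniformly small amount. By strong monotonicity the solutions of (3) change by a small amount. Since all $a_i^u$ are positive, the violated sets are unchanged. Q.E.D.

The weights in this proof are doubly exponentially small. They also depend on the final centre $y$, so the proof applies only to rules that see signs. The next theorem removes both drawbacks in the class of uniform P-functions.

**Theorem 4.** *There is an absolute constant $c\ge1$ such that the orientation of every list system is induced by a $C^\infty$ mapping $f$ with these properties:*

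1) *$x_i^u=u_i\zeta_i^u$, and $f(x)=x-\zeta^u$ in a neighbourhood of $x^u$;*

2) *$\|f'(x)\|\le cn^2$, and $f'$ has Lipschitz constant at most $\Lambda=cn^4$;*

3) *$f$ and all its linearizations satisfy (2) with $\gamma=(cn^2)^{-2}$.*

*Proof.* Let $\sigma$ range over the nonempty initial segments of the lists. If $\sigma$ has length $j$ and last entry $i(\sigma)$, put

$$\Omega_\sigma=\bigcup\{\operatorname{conv}T_j(w):L(w)\text{ begins with }\sigma\}.$$

By (L), the cube vertices in $\Omega_\sigma$ are exactly those whose lists begin with $\sigma$. If $\sigma'$ is an initial segment of $\sigma$, then $\Omega_\sigma\subseteq\Omega_{\sigma'}$. If neither is an initial segment of the other, the two sets have no common vertex. Being unions of faces, they are then at distance $1$.

Let $d_\sigma(\xi)$ be the distance from $\xi$ to $\Omega_\sigma+\mathbb Re_{i(\sigma)}$. On $[0,1]^n$ this equals the distance to $\Omega_\sigma$. Put

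$$\varepsilon=\frac1{16(n+1)},\qquad \rho_j=4\varepsilon(n+1-j).$$

Convolve the indicator of $\{d_\sigma\le\rho_j+\varepsilon\}$ with a product of copies of a fixed smooth probability kernel, scaled to $[-\varepsilon,\varepsilon]$. Call the result $\chi_\sigma$. It is independent of $\xi_{i(\sigma)}$, equals $1$ where $d_\sigma\le\rho_j$, and vanishes where $d_\sigma>\rho_j+2\varepsilon$. Its first and second partial derivatives are $O(n)$ and $O(n^2)$.

Fix $\xi\in[0,1]^n$, and call $\sigma$ *present* if $d_\sigma(\xi)<\rho_j+3\varepsilon$. The functions belonging to all other segments vanish near $\xi$. Since $\rho_j+3\varepsilon<1/4$, the present segments form a chain. If $\sigma'$, of length $j'$, is a proper initial segment of a present $\sigma$, then $d_{\sigma'}(\xi)\le d_\sigma(\xi)<\rho_{j'}$. Hence $\chi_{\sigma'}=1$ near $\xi$. So at most one function $\chi_\sigma$ is nonconstant near $\xi$.

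Define $\varphi_i(x)=\sin^2(\pi x_i/2)$ and

$$f_i(x)=x_i-(2y_i-1)\Bigl(1-2\sum_{\sigma:\,i(\sigma)=i}\chi_\sigma(\varphi(x))\Bigr).$$

Near a cube vertex $u$, the function $\chi_\sigma$ is $1$ if $L(u)$ begins with $\sigma$, and $0$ otherwise. The point with coordinates $u_i\zeta_i^u$ is mapped to $u$ by $\varphi$. Once 3) is proved, so that basic points are unique, this gives 1) and (6) with $a_i^u=1$.

At every point $f'=I-E$, where $E$ has zero diagonal and at most one nonzero row. The derivative bounds give $1+\|E\|\le cn^2$ and property 2), for a suitable $c$.

To prove 3), let $\Theta$ be a diagonal matrix with entries $\theta_i\in[0,1]$, and put $f_\Theta(x)=\Theta f(x)+(I-\Theta)x$. Since $(\Theta E)^2=0$, its Jacobian has the inverse $I+\Theta E$, of norm at most $cn^2$. By Hadamard's theorem [16], a $C^1$ mapping of $\mathbb R^n$ with uniformly bounded inverse Jacobian is a diffeomorphism. Therefore

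$$\|x-x'\|\le cn^2\|f_\Theta(x)-f_\Theta(x')\|. \tag{8}$$

Put $a=x-x'$, $b=f(x)-f(x')$ and $\mu=\max(0,\max_ia_ib_i)$. We can choose each $\theta_i$ so that

$$|\theta_ib_i+(1-\theta_i)a_i|\le\sqrt\mu.$$

Indeed, if $a_ib_i\le0$ the left side can be made zero, and otherwise it can be made $\min(|a_i|,|b_i|)$. Now (8) gives $\|a\|\le cn^2\sqrt\mu$, which implies (2). The same argument applies to each linearization. Q.E.D.

We can now compare pivoting with continuation. As in [1], use the Newton homotopy

$$H(x,t)=f(x)-(1-t)f(0).$$

*Algorithm 3.* Put $v^0=0$. For $k=1,\dots,M$, let $v^k$ solve the variational inequality on $C$ for the affine mapping

$$x\mapsto H(v^{k-1},k/M)+f'(v^{k-1})(x-v^{k-1}).$$

**Theorem 5.** *Assume that*

1) *$n$ and $K$ are as in Theorem 2;*

2) *a deterministic rule for Algorithm 1 is given, which may also use the visited basic points and the values and all derivatives of $f$ at those points.*

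*Then there is a $C^\infty$ mapping $f$ with properties 2) and 3) of Theorem 4 on which the rule takes at least $2^K$ steps. For the same $f$, Algorithm 3 with $M=\lceil4\Lambda/\gamma^2\rceil=O(n^{12})$, followed by rounding to the nearest integer vector, gives the exact solution.*

*Proof.* Form a rule that sees only signs as follows. At a vertex $u$ it computes $\zeta^u$ from $u$ and $X(u)$. It then supplies the given rule with the point $(u_i\zeta_i^u)_i$ and with the value and derivatives of $x-\zeta^u$ there. Apply Theorem 2 to this rule, and Theorem 4 to the resulting list system. By property 1) of Theorem 4, the supplied data are the true data of $f$. This proves the lower bound.

For the upper bound, let $a$ solve $VI(C,F)$ and $b$ solve $VI(C,\tilde F)$, where $F$ satisfies (2). Complementarity gives $(a_i-b_i)(F_i(a)-\tilde F_i(b))\le0$ for every $i$. Hence

$$\|a-b\|\le\gamma^{-1}\|F(b)-\tilde F(b)\|. \tag{9}$$

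Let $x(t)$ solve $VI(C,H(\cdot,t))$. These solutions and the iterates $v^k$ exist and are unique by property 3). We have $x(0)=0$, and $\|f(0)\|=1$ by property 1). Two applications of (9) give

$$\|x(t)-x(t')\|\le\frac{|t-t'|}\gamma,\qquad \|v^k-x(k/M)\|\le\frac\Lambda\gamma\|v^{k-1}-x(k/M)\|^2.$$

Put $\eta=\gamma/(4\Lambda)\le1/4$. Consecutive points $x(k/M)$ are within $\eta$ of each other. If $\|v^{k-1}-x((k-1)/M)\|\le\eta$, then

$$\|v^k-x(k/M)\|\le\frac\Lambda\gamma(2\eta)^2=\eta.$$

By induction $\|v^M-x(1)\|\le1/4$. The sink $u^*$ satisfies $z(u^*)=u^*$, so $x(1)=x^{u^*}=u^*$ is an integer vector. Rounding recovers it. Q.E.D.

### References

[1] You Zhao-yong, Zhu Si-quan, On global convergence and approximate iteration of the linear approximation method for solving variational inequalities, received February 1985.

[2] J. J. Moré, Coercivity conditions in nonlinear complementarity problems, *SIAM Rev.*, **16** (1974), 1–16.

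[3] M. Hintermüller, K. Ito, K. Kunisch, The primal-dual active set strategy as a semismooth Newton method, *SIAM J. Optim.*, **13** (2002), 865–888.

[4] K. G. Murty, Note on a Bard-type scheme for solving the complementarity problem, *Opsearch*, **11** (1974), 123–130.

[5] A. Stickney, L. Watson, Digraph models of Bard-type algorithms for the linear complementarity problem, *Math. Oper. Res.*, **3** (1978), 322–333.

[6] T. Szabó, E. Welzl, Unique sink orientations of cubes, in: Proc. 42nd FOCS, 2001, 547–555.

[7] B. Gärtner, The Random-Facet simplex algorithm on combinatorial cubes, *Random Structures Algorithms*, **20** (2002), 353–381.

[8] I. Schurr, T. Szabó, Jumping doesn't help in abstract cubes, in: Proc. IPCO, 2005, 225–235.

[9] A. Thomas, Exponential lower bounds for history-based simplex pivot rules on abstract cubes, in: Proc. ESA, 2017.

[10] J. Matoušek, T. Szabó, Random Edge can be exponential on abstract cubes, *Adv. Math.*, **204** (2006), 262–277.

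[11] I. Schurr, T. Szabó, Finding the sink takes some time: an almost quadratic lower bound for finding the sink of unique sink oriented cubes, *Discrete Comput. Geom.*, **31** (2004), 627–642.

[12] Finding the sink takes more time: an almost cubic lower bound for finding the sink of a USO, arXiv:2612.31706, 2026.

[13] Finding the sink of an acyclic unique sink orientation takes superpolynomial time, arXiv:2612.37748, 2026.

[14] B. Gärtner, A subexponential algorithm for abstract optimization problems, *SIAM J. Comput.*, **24** (1995), 1018–1035.

[15] M. D. Kirszbraun, Über die zusammenziehende und Lipschitzsche Transformationen, *Fund. Math.*, **22** (1934), 77–108.

[16] J. M. Ortega, W. C. Rheinboldt, Iterative Solution of Nonlinear Equations in Several Variables, Academic Press, New York, 1970.
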